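# A Short Proof of the Tight Harmonic Bound for the Minimum Labeling Spanning k-Forest Problem

Claude

*Autonomous unpublished manuscript*

## RESUMO

O problema da k-floresta geradora minimamente rotulada pede o menor número de rótulos cujas arestas deixem um grafo com no máximo k componentes. Segundo um teorema de Corrêa e Campêlo, o algoritmo guloso tem fator de aproximação $H_b$, em que $b$ é a maior frequência de um rótulo. Damos uma prova curta desse teorema por contagem. Também provamos diretamente, para todo k, que o fator é atingido com desempates desfavoráveis e que a versão de decisão é NP-completa em grafos split conexos.

**PALAVRAS CHAVE.** Algoritmo Guloso, Florestas Geradoras, Grafos Rotulados.

## ABSTRACT

The minimum labeling spanning k-forest problem asks for the fewest labels whose edges leave a graph with at most k components. A theorem of Corrêa and Campêlo states that the greedy algorithm has approximation factor $H_b$, where $b$ is the largest frequency of a label. We give a short counting proof that uses neither linear programming nor the theory of submodular covering. We also prove directly, for every k, that the factor is attained under unfavorable tie-breaking and that the decision version is NP-complete in connected split graphs.

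**KEYWORDS.** Greedy Algorithm. Spanning Forests. Labeled Graphs.

## 1. Introduction

Let $G=(V,E,L,\ell)$ be an edge-labeled graph (ELG), that is, a finite simple graph $(V,E)$ with a map $\ell:E\to L$ into a finite set of labels. Write $n=|V|$, and let $c(\cdot)$ denote the number of components. For $C\subseteq L$, let $G[C]$ be the graph on all of $V$ formed by the edges whose labels lie in $C$.

In the minimum labeling spanning $k$-forest problem (MLSkFP), we receive an ELG with $c(G)\le k$. Among its spanning forests with at most $k$ components, we want one that uses the fewest labels. Equivalently, we want a smallest $C\subseteq L$ with $c(G[C])\le k$. We assume $n>k$, since otherwise the empty set is optimal and is what the greedy algorithm returns. Throughout, $b$ is the largest number of edges sharing a label, and $H_r=1+\frac12+\dots+\frac1r$.

The main theorem of [Corrêa and Campêlo, 2025] is that the greedy algorithm is an $H_b$-approximation. Our purpose is to give a simpler proof of it (Theorem 4.1). We also prove the two theorems that accompany it there, on NP-completeness (Theorem 3.1) and on tightness (Theorem 4.2). The only outside result we use is the NP-completeness of vertex cover, which is needed only in Section 3.

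## 2. Related Work

The case $k=1$ goes back to [Chang and Leu, 1997], and its greedy heuristic is known as the Maximum Vertex Covering Algorithm (MVCA). For the version of [Krumke and Wirth, 1998], the guarantee $1+2\ln n$ was lowered to $1+\ln(n-1)$ in [Wan et al., 2002]. The tight factor $H_b$ is due to [Xiong et al., 2005]. For general $k$, [Corrêa and Campêlo, 2025] outline an adaptation of that last proof, in which a sequence of linear programs is bounded. They derive tightness from $k$ disjoint copies of the example of Xiong et al.

The factor $H_b$ also follows from the submodular covering theorem of [Wolsey, 1982], applied to $C\mapsto\min\{n-c(G[C]),\,n-k\}$. See [Hassin et al., 2007] for covering methods in labeled graphs. Wolsey's proof uses duality. The combinatorial proof in [Wan et al., 2010] avoids duality by following the marginal value of each optimal element through the whole run. It divides the greedy cost among these elements and bounds each share by a separate harmonic sum. Both proofs allow label costs, which the MLSkFP does not have. Our proof follows a single integer, the number of components, and evaluates a single sum.

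Its ingredients are classical. The pigeonhole step underlies the logarithmic guarantees above. For $k=1$ it appears with its rounding in the proof of Lemma 3 of [Lai et al., 2014], where it is then relaxed. Dividing the cost of a greedy step over the progress it makes comes from the analysis of set cover [Johnson, 1974; Lovász, 1975; Chvátal, 1979]. The closest arguments are the textbook proof of the factor $H_n$ for covering $n$ elements [Vazirani, 2001, Chapter 2] and the set cover analysis of [Slavík, 1997], which exploits the same rounded recurrence that we use.

The simplification is to keep the rounding inside the textbook charging argument. With $m$ denoting the optimum, this replaces the usual charge $m/j$ by $1/\lceil j/m\rceil$, and the first $mb$ of these charges sum to exactly $mH_b$. We claim no priority for this observation in the setting of set cover, where it may be folklore.

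The reduction in Section 3 is a variant of the usual reductions from covering problems [Chang and Leu, 1997; Krumke and Wirth, 1998]. The example in Theorem 4.2 is the worst-case set system of [Johnson, 1974], laid out along a path.

## 3. Computational Complexity

The decision version of the MLSkFP asks whether a given number of labels suffices.

**Theorem 3.1.** *For each fixed $k\ge1$, the decision version of the MLSkFP is NP-complete in connected split graphs.*

*Proof.* A set of labels is a certificate that can be checked in polynomial time. For hardness we reduce from vertex cover, the NP-complete problem of deciding whether a graph $Q$ has a set of at most $t$ vertices meeting all its edges [Karp, 1972].

Take $L=V(Q)\cup\{*\}$. Start with an edge $ss'$ and $k$ new pendant vertices attached to $s$, and give these $k+1$ edges the label $*$. For each edge $uv$ of $Q$, add $k$ new vertices, each joined to $s$ with label $u$ and to $s'$ with label $v$. The resulting graph $G$ is connected. It is split, since the vertices outside the clique $\{s,s'\}$ are independent.

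If $C$ omits $*$, or omits both ends of an edge of $Q$, then $G[C]$ has $k$ isolated vertices other than $s$, so $c(G[C])>k$. Otherwise $G[C]$ is connected. Hence $t+1$ labels suffice exactly when $Q$ has a vertex cover of size at most $t$. ∎

## 4. Approximation Algorithm

Algorithm 1 is the generalized MVCA of [Corrêa and Campêlo, 2025]. Any maximal spanning forest of the final graph $G[C]$ is a solution with at most $|C|$ labels.

> **Algorithm 1: Generalized MVCA**
>
> **input:** an ELG $G$ and an integer $k\ge c(G)$.
>
> 1. Set $C\leftarrow\emptyset$.
> 2. While $c(G[C])>k$, add to $C$ a label $i\in L\setminus C$ that minimizes $c(G[C\cup\{i\}])$, breaking ties arbitrarily.
> 3. Return $C$.

There are at most $|L|$ iterations, so the running time is polynomial.

**Theorem 4.1.** *Let $m$ be the optimal value of an instance of the MLSkFP, and let $h=\lceil (n-k)/m\rceil$. However ties are broken, Algorithm 1 returns a set $C$ with*
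$$|C|\le mH_h\le mH_b .$$

*Proof.* Fix an optimal forest $F$. Consider an iteration that starts with $c(G[C])=k+d$, where $1\le d\le n-k$, and put $q=\lceil d/m\rceil$.

Since $c(F)\le k$, we can insert $d$ edges of $F$ into $G[C]$, one after another, so that each merges two components. As $F$ has only $m$ labels, some $q$ of these edges share a label. If we insert only these $q$ edges, each still merges two components, because omitting edges creates no paths. So the greedy choice lowers the number of components by at least $q$. We also see that $q\le b$, which in the first iteration says that $h\le b$.

Pay for this iteration by charging $1/q$ to each of the $q$ positive integers $d,d-1,\dots,d-q+1$. No integer is charged twice, because later iterations start with at most $k+d-q$ components. An integer $j$ charged here satisfies $j\le d$, so it pays $1/\lceil d/m\rceil\le1/\lceil j/m\rceil$. The number of iterations is therefore
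$$|C|\;\le\;\sum_{j=1}^{n-k}\frac1{\lceil j/m\rceil}\;\le\;\sum_{j=1}^{mh}\frac1{\lceil j/m\rceil}\;=\;\frac m1+\frac m2+\dots+\frac mh\;=\;mH_h.\tag{1}$$
∎

Since $H_h\le1+\ln(n-k)$, the case $k=1$ also contains the guarantee of [Wan et al., 2002].

The proof indicates how to attain the bound. We need $n-k=mb$ and, for each $q=b,b-1,\dots,1$, exactly $m/q$ iterations that remove $q$ components each.

**Theorem 4.2.** *For all $k,b\ge1$, there is a connected ELG with largest label frequency $b$ on which Algorithm 1, with a suitable choice among ties, returns exactly $H_b$ times the optimal number of labels.*

*Proof.* Let $m\ge3$ be a multiple of $b!$, and put $N=mb$. Take a path $v_0v_1\dots v_{N+k-1}$, so that $n=N+k$. Starting at $v_0$, cut its first $N$ edges into consecutive blocks: first $m/b$ blocks of length $b$, then $m/(b-1)$ blocks of length $b-1$, and so on, down to $m$ blocks of length $1$. Each length accounts for $m$ edges, and there are $mH_b$ blocks. Give each block a label of its own, and do the same for each of the last $k-1$ edges of the path.

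Now add the edges
$$f_1=v_1v_3,\qquad f_i=v_0v_i\quad(2\le i\le N),$$
and label $f_i$ by the residue of $i$ modulo $m$, using $m$ new labels. The exceptional choice of $f_1$ keeps the graph simple. The graph is connected, and its largest label frequency is $b$.

The edges $f_i$ form a tree on $v_0,\dots,v_N$. Together with the other $k-1$ vertices, this tree is a solution with $m$ labels. Every solution has at least $n-k=mb$ edges, and hence at least $m$ labels. So the optimal value is $m$.

We claim that Algorithm 1 may select the blocks in order. Suppose that the blocks selected so far form the path $v_0\dots v_t$, where $0\le t<N$, and that the next block has length $q$. This block removes $q$ components, and no other label of the path removes more. For the residue labels there are two cases.

- If $t<m$, then $q=b$, and no label removes more than $b$ components.
- If $t\ge m\ge3$, then $f_1,\dots,f_t$ have both ends in the component $\{v_0,\dots,v_t\}$. The remaining blocks have length at most $q$, so $N-t\le mq$. Hence each residue label occurs at most $q$ times among $f_{t+1},\dots,f_N$, and it removes at most $q$ components.

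This proves the claim. At stage $t$ there are $N+k-t$ components, so the run ends at $t=N$, having selected $mH_b$ labels. The selected edges form a forest with exactly $k$ components, so none of them can be discarded. ∎

For $b\ge2$, the dependence on ties is unavoidable in every tight example. Indeed, if a run returns $mH_b$ labels, then (1) forces $n-k=mb$. Each label of an optimal forest then occurs $b$ times in that forest, so selecting these $m$ labels in turn is also a valid run.

## 5. Conclusion

For every $k$, the $H_b$ guarantee of the generalized MVCA follows from one use of the pigeonhole principle and one sum. The same sum gives the factor $H_{\lceil(n-k)/m\rceil}$ for instances with optimal value $m$, and its equality case leads to connected tight examples. The argument counts labels, as the MLSkFP does. For labels with different costs, one should still turn to the covering theorem of [Wolsey, 1982].

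## References

Chang, R.-S. and Leu, S.-J. (1997). The minimum labeling spanning trees. *Information Processing Letters*, 63(5):277–282.

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235.

Corrêa, K. and Campêlo, M. (2025). NP-completeness, approximation results and mixed integer linear programming methods for the minimum labeling spanning k-forest problem. In *Anais do LVII SBPO*, Gramado.

Hassin, R., Monnot, J., and Segev, D. (2007). Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14(4):437–453.

Johnson, D. S. (1974). Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3):256–278.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, p. 85–103.

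Krumke, S. O. and Wirth, H.-C. (1998). On the minimum label spanning tree problem. *Information Processing Letters*, 66(2):81–85.

Lai, X., Zhou, Y., He, J., and Zhang, J. (2014). Performance analysis on evolutionary algorithms for the minimum label spanning tree problem. arXiv:1409.1073.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390.

Slavík, P. (1997). A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 25(2):237–254.

Vazirani, V. V. (2001). *Approximation Algorithms*. Springer.

Wan, P.-J., Du, D.-Z., Pardalos, P., and Wu, W. (2010). Greedy approximations for minimum submodular cover with submodular cost. *Computational Optimization and Applications*, 45(2):463–474.

Wan, Y., Chen, G., and Xu, Y. (2002). A note on the minimum label spanning tree. *Information Processing Letters*, 84(2):99–101.

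Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393.

Xiong, Y., Golden, B., and Wasil, E. (2005). Worst-case behavior of the MVCA heuristic for the minimum labeling spanning tree problem. *Operations Research Letters*, 33(1):77–80.
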